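# How many libraries are needed to count the variants in pooled sequencing data? One, two or order log p

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pooling DNA saves the cost of preparing a library for every individual, at the price of losing the source of each read. We determine how many libraries are needed to estimate the proportion of variants among $p$ sites at the rate $p^{-1/2}$, uniformly over all allele frequency spectra. We assume independent sites, exchangeable carriers, a cohort of even size at least $C\log p$, and Poisson coverage of $c$ reads per haploid. The error rate is known, and the expected number of erroneous reads per site is bounded. The least number of libraries is one if $c>\pi$, two if $\pi/2<c<\pi$, and of order $\log p$ if $\log 2<c<\pi/2$. No number suffices if $c<\log 2$. The upper bounds use disjoint pools and explicit estimators. The lower bounds cover all designs with coverage $c$, including overlapping pools, and hold even for error-free reads. For cohorts of size $p^{o(1)}$, the same thresholds decide whether a procedure that controls the false discovery proportion can come within $p^{1/2+o(1)}$ true discoveries of a Bayes oracle that makes order $p$ of them.

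## 1. Introduction

A sequencing study pays for reads and for libraries, and the second cost can be much the larger. In a project described by Zhao, Wang and Wei (2013), the libraries for 96 barcoded samples cost about eighteen times as much as the lane on which they were sequenced. Many population studies therefore mix individuals in a few pools. The design then rests on two numbers, the coverage $c$ per haploid genome and the number $M$ of libraries. This article asks how far one can be exchanged for the other.

Our criterion is the accuracy with which the proportion $\pi_1$ of variant sites can be learned. This proportion is a basic measure of genetic diversity, and it is the hyperparameter that calibrates empirical Bayes variant calling. Zhao, Wang and Wei (2013) place a uniform prior on the allele frequencies in the binomial–binomial model of Wei et al. (2011). They estimate $\pi_1$ from two moments and prove that the plug-in procedure approaches the oracle. Without a parametric prior, two moments no longer determine $\pi_1$. Variants that yield no reads must be inferred from those that do, and the design decides how well this can be done.

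Estimators of diversity for pooled data, and comparisons with individual sequencing, are given by Futschik and Schlötterer (2010), Ferretti, Ramos-Onsins and Pérez-Enciso (2013) and Lynch et al. (2014). Prabhu and Pe'er (2009) and Erlich et al. (2009) propose overlapping pools that encode identities with few libraries.

Minimax theory is available for problems that correspond to the two extreme designs. Error-free barcoded data are an instance of lossy population recovery [Dvir et al. (2012), Moitra and Saks (2013)]. Polyanskiy, Suresh and Wu (2017) show that the parametric rate holds there exactly when the erasure probability is at most $1/2$, which in our notation is $c\ge\log2$. A single pool is closely related to the distinct elements problem under sampling with replacement [Wu and Yang (2018)]. Polyanskiy and Wu (2019) give a general duality theory for such linear functionals. We know of no minimax results for the designs between these extremes.

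In this article we obtain the following answer, under the assumptions stated in Section 2.

| Reads per haploid | Libraries needed for the rate $p^{-1/2}$ |
|---|---|
| $c>\pi$ | one |
| $\pi/2<c<\pi$ | two |
| $\log2<c<\pi/2$ | of order $\log p$ |
| $c<\log 2$ | no number suffices |

The main results are the threshold $\pi/2$ and the logarithmic law below it. A second library halves the required coverage. Further libraries, however they overlap, do not lower it again until there are of order $\log p$ of them. That many reach the threshold of individual barcoding, however large the cohort. The two extreme designs are treated as well, so that the table is proved in one model.

Section 2 presents the model, the estimators, the lower bounds and the consequences for testing. Section 3 is a brief discussion. All proofs are in the Supplement.

## 2. Statistical models and methods

A cohort of $T$ haploids is sequenced at $p$ sites in $M$ libraries. A *design with coverage $c$* is a nonnegative $T\times M$ matrix $a=(a_{kj})$ whose rows $a_k$ all sum to $c$. At each site, haploid $k$ yields a Poisson$(a_{kj})$ number of reads in library $j$, independently over $k$ and $j$. The pools are *disjoint* if every row has one nonzero entry. *Barcoding* is the design $a=cI_T$.

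Let $S_i$ be the set of haploids that carry the alternative allele at site $i$. A read shows this allele with probability $1-\varepsilon$ if it comes from a carrier, and with probability $\varepsilon/3$ otherwise. Both $a$ and $\varepsilon\in[0,1/2]$ are known. We observe $D_i=(K_{ij},X_{ij})_{j\le M}$, the total and alternative read counts in each library. For a disjoint pool of $N$ haploids with $n_{ij}$ carriers, $K_{ij}$ is Poisson$(cN)$ and
$$
X_{ij}\mid K_{ij},n_{ij}\sim \mathrm{Bin}\Big(K_{ij},\ \frac{n_{ij}}N(1-\varepsilon)+\frac{N-n_{ij}}N\,\frac\varepsilon3\Big).
$$

The sites are independent. The number of carriers $n_i=|S_i|$ has an arbitrary unknown distribution $\phi=(\phi_0,\dots,\phi_T)$, called the *spectrum*. Given $n_i$, all sets of that size are equally likely. A *Hardy–Weinberg spectrum* is one of the form $\int \mathrm{Bin}(T,\theta)\,d\Psi(\theta)$. With disjoint pools it gives the binomial–binomial model with a nonparametric prior $\Psi$.

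Two features differ from the model of Zhao, Wang and Wei (2013). Our pools subdivide one cohort and so share an allele frequency. Also, a site is null when the cohort contains no carrier. Thus
$$\pi_0=\phi_0,\qquad \pi_1=1-\pi_0 .$$
Without a subscript, $\pi=3.14159\ldots$, and logarithms are natural.

### 2.1. Oracle testing procedure

Let $P_n$ be the probability mass function of $D_i$ given $n_i=n$, and let $f=\sum_n\phi_nP_n$. The local fdr is
$$\mathrm{fdr}(d)=\pi_0P_0(d)/f(d).$$
At marginal FDR level $\alpha$, the oracle's expected number of true discoveries per site is
$$
\Pi(\alpha)=\max\big\{E[\delta\,(1-\mathrm{fdr})]:\ 0\le\delta(\cdot)\le1,\ E[\delta\,(\mathrm{fdr}-\alpha)]\le0\big\}.
$$
It is attained by thresholding the local fdr, with randomization at the threshold [cf. Sun and Cai (2007)].

Since $P_0$ is known and $f$ is the law of the data, the difficulty lies in $\pi_0$. We therefore study
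$$
\mathcal R(a)=\inf_{\hat\pi_0}\ \sup_\phi\ \{E(\hat\pi_0-\pi_0)^2\}^{1/2}.
$$
We write $\mathcal R_{\rm HW}(a)\le\mathcal R(a)$ for the same risk over Hardy–Weinberg spectra. Neither can be of smaller order than $p^{-1/2}$, even if the $n_i$ are observed.

### 2.2. Empirical Bayes estimators

Put
$$\tilde c=c(1-4\varepsilon/3),\qquad b_j=\frac\varepsilon3\sum_ka_{kj},\qquad b=\sum_jb_j=\frac{cT\varepsilon}3 .$$
Here $b$ is the expected number of alternative reads at a null site. It equals $0.5$ in the simulations of Zhao, Wang and Wei (2013). For a bounded function $g$ on $\mathbb N^M$, define
$$
\tilde g(x)=e^b\sum_{m\in\mathbb N^M}g(x+m)\prod_j\frac{(-b_j)^{m_j}}{m_j!},\qquad
\hat\pi_0=\frac1p\sum_{i=1}^p\tilde g(X_i).\tag{2.1}
$$
Passing from $g$ to $\tilde g$ corrects for the errors. We use three choices of $g$.

*One library.* Take
$$g(x)=\frac{\cos(\pi x/2)}{x+1}\Big(\frac\pi{\tilde c}\Big)^x.\tag{2.2}$$

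*Two disjoint pools of $N$ haploids.* Let $\tau$ have density proportional to $\cosh^{-2N}\tau$ on $\mathbb R$, and let $\tau_0=(\tilde c^2-\pi^2/4)^{1/2}$. Take
$$
g(x_1,x_2)=(-1)^{x_2}\,\mathrm{Re}\,E\Big[\Big(\frac{\tau+\mathrm i\pi/2}{\tilde c}\Big)^{x_1+x_2}I(|\tau|\le\tau_0)\Big].\tag{2.3}
$$

*Many disjoint pools.* Use $M_1$ pools of $N$ haploids, and barcode any remaining haploids. Let $H$ and $H'$ be the numbers of pools and of barcoded haploids that show an alternative read. Fix $\sigma\in(0,1)$. For complex $s$ with $|s|\le\sigma$, take
$$
g=g_s(H)\,s^{H'},\qquad g_s(h)=\binom{M_1}h^{-1}[u^h]\big\{1+s\big((1+u)^{1/N}-1\big)\big\}^{M_1N}\tag{2.4}
$$
for $h\le(1-\sigma)M_1/4$, and $g_s(h)=0$ otherwise. Here $[u^h]$ denotes the coefficient of $u^h$.

**Theorem 2.1.** *For every spectrum, the estimator (2.1) satisfies*
$$\{E(\hat\pi_0-\pi_0)^2\}^{1/2}\le e^{2b}p^{-1/2}+\mathrm{Bias}$$
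*in each of the following cases.*

*(a) If $\tilde c\ge\pi$, the choice (2.2) has $\mathrm{Bias}=0$.*

*(b) If $\tilde c>\pi/2$, the choice (2.3) has $\mathrm{Bias}=e^{-2\tilde cN}+\sqrt{\pi N}\,(\cosh\tau_0)^{1-N}$.*

*(c) If $\tilde c>\log2$, the choice (2.4) with $s=-1/(e^{\tilde c}-1)$ and $|s|\le\sigma<1$ has $\mathrm{Bias}=2e^{-\gamma_\sigma M_1}$, where $\gamma_\sigma>0$ depends only on $\sigma$.*

For two pools of 50 haploids and $\tilde c=2$, the bias bound in (b) is below $10^{-12}$. The factor $s^{H'}$ in (c) is the classical unbiased estimator for barcoded data [Goodman (1949), Dvir et al. (2012)]. The function $g_s$ corrects it for carriers that share a pool.

### 2.3. The number of libraries

**Theorem 2.2.** *Fix $c>0$. There is $\gamma=\gamma(c)>0$ such that, for all large $p$, all $T\ge\log p$ and all $\varepsilon$, every design with coverage $c$ satisfies*
$$\mathcal R_{\rm HW}(a)\ge p^{-1/2+\gamma}$$
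*in each of the following cases:*

*(a) $c<\pi$ and $M=1$;*

*(b) $c<\pi/2$ and $M\le\gamma\log p$;*

*(c) $c<\log2$ and $M$ is arbitrary.*

Part (b) is the central statement. The threshold in (c) is that of Polyanskiy, Suresh and Wu (2017). We reprove it for Hardy–Weinberg spectra and cohorts of logarithmic size.

Call a sequence of designs *adequate* if $\mathcal R(a)\le2e^{2b}p^{-1/2}$ for large $p$. Call it *inadequate* if $\mathcal R_{\rm HW}(a)\ge p^{-1/2+\gamma}$ for some $\gamma>0$ and all large $p$. Adequate designs have the rate $p^{-1/2}$ when $b$ is bounded, and $p^{-1/2+o(1)}$ when $b=o(\log p)$.

**Theorem 2.3.** *Fix $c>0$. There are $C,\gamma>0$ such that the following hold as $p\to\infty$, provided that $T\ge C\log p$ is even and $b=o(\log p)$.*

*(i) If $c>\pi$, one library is adequate.*

*(ii) If $\pi/2<c<\pi$, two equal disjoint pools are adequate, and one library is inadequate.*

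*(iii) If $\log2<c<\pi/2$, some design with at most $C\log p$ disjoint pools is adequate. Every design with at most $\gamma\log p$ libraries is inadequate.*

*(iv) If $c<\log2$, every design is inadequate. For each $\eta>0$ there is $C_\eta$ such that, if $T\ge C_\eta\log p$, some design with at most $C_\eta\log p$ disjoint pools has $\mathcal R(a)\le p^{-(e^c-1)/2+\eta}$.*

For error-free barcoding of arbitrarily large cohorts with $c<\log 2$, the minimax rate is $p^{-(e^c-1)/2}$ up to logarithmic factors [Polyanskiy, Suresh and Wu (2017), Theorem 1]. So in case (iv) too, order $\log p$ libraries come arbitrarily close to the exponent of barcoding.

The thresholds have a simple informal explanation. A carrier multiplies the generating function of its library by $e^{c(z-1)}$, and for $|z|\le1$ the argument of this factor ranges over $[-c,c]$. An estimator of $\pi_0$ must cancel these factors. With one library they have to surround the origin, which requires $c\ge\pi$. With two libraries a carrier is equally likely to lie in either, so two opposite factors suffice, and this requires $c\ge\pi/2$.

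Below $\pi/2$, a few more libraries only average numbers in the right half-plane. A new mechanism appears when the carriers of a site mostly occupy separate libraries. Sites with many more than $\log p$ carriers are almost never missed, so order $\log p$ libraries are enough for this.

### 2.4. An empirical Bayes testing procedure

Fix $\alpha\in(0,1/2]$ and $\beta\in(0,1/2)$. Call a procedure *valid* if its false discovery proportion exceeds $\alpha$ with probability at most $\beta$, for every spectrum.

Attach an independent uniform variable $U_i$ to each site. Let $\mathcal C$ be the class of rejection regions
$$\{\ell(D)>0\}\cup\{\ell(D)=0,\ U\le u\},\qquad \ell\in\mathrm{span}(P_0,\dots,P_T),\ u\in[0,1].$$
It contains the oracle regions of all spectra. Let $R(A)$ be the number of sites that fall in $A$.

**Definition 2.1.** Let $\hat\pi_0$ have root mean squared error at most $r_0$ for every spectrum.

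1. Set $r=C_\beta(r_0+\sqrt{T/p})$, with the constant $C_\beta$ of Section S.6.
2. For $A\in\mathcal C$, set $\bar V(A)=p\{\hat\pi_0P_0(A)+2r\}$.
3. Among regions with $\bar V(A)\le\alpha R(A)$, choose one that maximizes $R(A)-\bar V(A)$ to within $pr$.
4. Reject the sites in that region. If there is no such region, reject none.

**Theorem 2.4.** *(a) This procedure is valid. If $\Pi(\alpha/2)\ge\kappa>0$, then with probability at least $1-\beta$ it makes at least*
$$p\Pi(\alpha)-21pr/(\alpha\kappa^2)$$
*true discoveries. For adequate designs with $b=o(\log p)$ and $T=p^{o(1)}$, and for fixed $\kappa$, the shortfall is at most $p^{1/2+o(1)}$.*

*(b) In each case of Theorem 2.2 there are $\gamma'>0$ and a sequence of Hardy–Weinberg spectra with $\Pi(\alpha/2)\ge1/20$ under which every valid procedure makes at most*
$$p\Pi(\alpha)-p^{1/2+\gamma'}$$
*true discoveries, with probability at least $1-\beta-o(1)$.*

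## 3. Conclusion and discussion

For counting variants without a parametric prior, the exchange between reads and libraries proceeds in steps. The critical coverage is $\pi$ with one library. It is $\pi/2$ with any budget from two to $o(\log p)$ libraries. It approaches $\log2$ as the budget becomes a large multiple of $\log p$. The number of libraries needed never grows with the size of the cohort, and overlapping pools do not change its order.

These are worst-case asymptotic statements. We have not optimized the constants, and the exponent $\gamma$ may be small. Theorem 2.3 does not cover the three critical coverages themselves.

The upper bounds use a known error rate, and they give the exponent $1/2$ only when $b=o(\log p)$. This excludes a fixed error rate in a very large cohort. The estimators for several pools also rely on carriers being exchangeable and independent across sites. Linkage, population structure and unequal coverage of individuals are left for further work.

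## Supplement: proofs of the theorems

We use multi-index notation: $y^x=\prod_jy_j^{x_j}$, $x!=\prod_jx_j!$ and $|x|=\sum_jx_j$, with $0^0=1$.

### S.1. Proof of Theorem 2.1

Given the carriers, $X$ is distributed as $X^0$ plus independent Poisson$(b_j)$ counts, where $X^0$ is the vector of alternative counts for error-free reads at coverage $\tilde c$. The weights in (2.1) are the convolution inverse of the law of these added counts, and their absolute values sum to $e^{2b}$. Hence
$$E\tilde g(X)=Eg(X^0),\qquad |\tilde g|\le e^{2b}\sup|g|.$$
It suffices to show that $|g|\le1$ and to bound $|E[g(X^0)\mid n]-I(n=0)|$ for every $n$.

**(a)** We have $g(x)=(2\pi)^{-1}\int_{-\pi}^\pi(\mathrm iy/\tilde c)^x\,dy$, so $|g|\le1$. Also
$$E[g(X^0)\mid n]=\frac{e^{-\tilde cn}}{2\pi}\int_{-\pi}^\pi e^{\mathrm iny}\,dy=I(n=0).$$

**(b)** Put $z=(\tau+\mathrm i\pi/2)/\tilde c$. Then $|z|\le1$ when $|\tau|\le\tau_0$, so $|g|\le1$. If the pools contain $n_1$ and $n_2$ carriers, with $n_1+n_2=n$, then
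$$
E\big[z^{X_1^0}(-z)^{X_2^0}\mid n_1,n_2,\tau\big]=e^{-\tilde cn}(\mathrm ie^\tau)^{n_1-n_2}.\tag{S.1}
$$
We first average (S.1) over the hypergeometric law of $n_1$ and over $\tau$, without truncation. The result is 1 for $n=0$ and $e^{-2\tilde cN}$ for $n=2N$. For odd $n$ its real part is zero.

Now let $n=2l$ with $0<l<N$. The variable $e^{2\tau}/(1+e^{2\tau})$ is Beta$(N,N)$, so
$$Ee^{2j\tau}=\frac{(N+j-1)!\,(N-j-1)!}{(N-1)!^2},\qquad |j|<N.$$
The average is therefore a constant multiple of
$$
\sum_k(-1)^k\binom Nk\binom N{2l-k}(N+k-l-1)!\,(N-k+l-1)!
=\frac{N!^2}{(2l)!}\sum_{k=0}^{2l}(-1)^k\binom{2l}kq(k)q(2l-k),
$$
where $q(k)=\prod_{j=1}^{l-1}(N-k+j)$. The left sum runs over the possible values of $n_1$. The additional terms on the right vanish, because $q(k)=0$ for $N<k\le2l$. The right side is a difference of order $2l$ of a polynomial of degree $2l-2$, so it is zero.

It remains to bound the effect of truncation. We have $|n_1-n_2|\le\min(n,N)$ and $e^{|\tau|-\tilde c}\le\cosh\tau$. So (S.1) has modulus at most $\cosh^N\tau$, and the effect is at most
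$$
\frac{\int_{|\tau|>\tau_0}\cosh^{-N}\tau\,d\tau}{\int\cosh^{-2N}\tau\,d\tau}\le\frac{\pi(\cosh\tau_0)^{1-N}}{\sqrt{\pi/N}}.
$$
Here we used $\int d\tau/\cosh\tau=\pi$ and $\cosh\tau\le e^{\tau^2/2}$.

**(c)** We prove more generally that, for $|s|\le\sigma$,
$$
|E[g(X^0)\mid n]-w^n|\le2e^{-\gamma_\sigma M_1},\qquad w=e^{-\tilde c}+(1-e^{-\tilde c})s.\tag{S.2}
$$
The stated choice of $s$ gives $w=0$.

Let $m=\lfloor(1-\sigma)M_1/4\rfloor$. The coefficients of $(1+u)^{1/N}-1$ are bounded in modulus by those of $-N^{-1}\log(1-u)$. Hence the coefficients of the series in (2.4) are bounded by those of $(1-u)^{-\sigma M_1}$. For $h\le m$ this gives
$$
|g_s(h)|\le\prod_{j<h}\frac{\sigma M_1+j}{M_1-j}\le\varrho^h,\qquad \varrho=\frac{1+3\sigma}{3+\sigma}\in[\sigma,1).
$$
In particular $|g|\le1$.

Call a carrier *visible* if it yields a read. Given their number $n'$, the visible carriers in the $M_1$ pools form a uniform subset. The number of subsets of size $n'$ that meet exactly $h$ pools is $\binom{M_1}h[y^{n'}]u(y)^h$, where $u(y)=(1+y)^N-1$. For $n'\le m$, it follows that
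$$
\binom{M_1N}{n'}E[g_s(H)\mid n']=[y^{n'}](1+sy)^{M_1N}.
$$
That is, $E[g_s(H)\mid n']=s^{n'}$.

For $n'>m$, reveal $m+1$ of the visible carriers in random order. Each enters a new pool with conditional probability at least $1-m/M_1\ge3/4$. Therefore
$$|E[g_s(H)\mid n']-s^{n'}|\le E[\varrho^H\mid n']+\sigma^{m+1}\le2\Big(\frac{1+3\varrho}4\Big)^{m+1}.$$
Finally, $n'+H'$ is Bin$(n,1-e^{-\tilde c})$, so $E[s^{n'+H'}\mid n]=w^n$. This proves (S.2). $\square$

### S.2. Reduction of the lower bounds to a norm estimate

Errors can be added to error-free data by a known randomization. We therefore take $\varepsilon=0$ in Sections S.2–S.4. The combination of Le Cam's method with complex analysis follows Polyanskiy, Suresh and Wu (2017).

For a complex measure $G$ and a probability mass function $F$, put
$$\|G\|_F^2=\sum_d|G(d)|^2/F(d),\qquad 0/0=0.$$
By Cauchy–Schwarz, $\|G\|_1\le\|G\|_F$, and the norm does not increase when one Markov kernel is applied to both $G$ and $F$.

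Let $P_S$ be the law of the data given the carrier set $S$, and put
$$Z(u)=\sum_Su^{|S|}P_S=\sum_n\binom Tnu^nP_n.$$
For $u\ge0$, $F_u=(1+u)^{-T}Z(u)$ is the law of the data at allele frequency $\theta=u/(1+u)$. For this law $\pi_0=(1+u)^{-T}$.

**Lemma S.1.** *Fix $A_0\ge0$ and $\gamma_0\in(0,1]$. Let $t=\eta_0\log p$, where $\eta_0>0$ is small enough in terms of $A_0$. Suppose that a complex measure $\nu$ on the circle $|u|=t/T$, and a prior $\Psi$ on $\theta$ with data law $F$, satisfy*
$$
\int d\nu=1,\qquad\|\nu\|_1\le e^{A_0t},\qquad\Big\|\int Z\,d\nu\Big\|_F\le e^{-\gamma_0t}.
$$
*Put $\delta=p^{-1/2+\gamma_0\eta_0/2}$. Then, for large $p$, there are priors $\Psi_\pm$ with data laws $f_\pm$ such that*
$$
\pi_0^+-\pi_0^-\ge\delta/2,\qquad\sum\big(\sqrt{f_+}-\sqrt{f_-}\big)^2=o(1/p).
$$
*Both priors put mass at least $0.7-o(1)$ on $\theta=0$, and at least $0.1-o(1)$ on each of $\theta=1/T$ and $\theta=1$. Consequently $\mathcal R_{\rm HW}(a)\ge\delta/8$.*

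*Proof.* Let $m=\lceil(\log p)/20\rceil$. Let $L_0,\dots,L_m$ be the Lagrange polynomials for the nodes $u_l=lt/(mT)$. On $|u|\le t/T$,
$$\sum_l|L_l(u)|\le\sum_l\frac{(2m)^m}{l!\,(m-l)!}\le(4e)^m.$$
On the same disc, $\|Z^{(m+1)}(u)\|_1\le T^{m+1}e^t$. The Hermite–Genocchi remainder formula gives, for small $\eta_0$,
$$
\Big\|Z(u)-\sum_lL_l(u)Z(u_l)\Big\|_1\le\frac{(2t)^{m+1}e^t}{(m+1)!}\le p^{-2}.
$$

Let $\Delta$ be the signed measure with mass $(1+u_l)^T\,\mathrm{Re}\int L_l\,d\nu$ at $\theta=u_l/(1+u_l)$. Take $\eta_0(A_0+1)\le1/10$. Then
$$\|\Delta\|_1\le e^{(A_0+1)t}(4e)^m\le p^{1/4},\qquad\int(1-\theta)^Td\Delta=1.$$
The measure that $\Delta$ induces on the data is $G+G'$, where $G=\mathrm{Re}\int Z\,d\nu$ and $\|G'\|_1\le1/p$. So the total mass $\mu$ of $\Delta$ satisfies $|\mu|\le e^{-\gamma_0t}+1/p$.

Let $\Psi'$ be the mixture of $\Psi$ and the point masses at $0$, $1/T$ and $1$, with weights $0.1$, $0.7$, $0.1$ and $0.1$. Its data law $F'$ is at least $F/10$. Write $\Delta=\Delta_+-\Delta_-$ for the Jordan decomposition, and set
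$$\Psi_\pm=\delta\Delta_\pm+(1-\delta\|\Delta_\pm\|_1)\Psi'.$$
Since $\delta\|\Delta\|_1\to0$, these are priors with the stated masses, and $f_\pm\ge F'/2$. Their difference is $\delta(\Delta-\mu\Psi')$, so $\pi_0^+-\pi_0^-\ge\delta(1-|\mu|)\ge\delta/2$.

Next, $f_+-f_-=\delta(G-\mu F')+\delta G'$. Split the sample space according to which of these two terms has the larger modulus. This gives
$$
\sum\big(\sqrt{f_+}-\sqrt{f_-}\big)^2\le\sum\frac{(f_+-f_-)^2}{f_++f_-}\le4\delta^2\|G-\mu F'\|_{F'}^2+2\delta\|G'\|_1=o(1/p).
$$
The laws of the two samples of size $p$ thus merge in total variation. Le Cam's two-point bound completes the proof. $\square$

### S.3. Proof of Theorem 2.2(b)

We apply Lemma S.1 with $\nu$ the point mass at $-t/T$. The constant $\pi/2$ enters through the next lemma.

**Lemma S.2.** *Let $W(\xi)=\exp(2|\xi|^2/\pi-\pi/2)$. Then*
$$2\,\mathrm{Re}\,e^\xi+W(\xi)\ge1\qquad\text{for all }\xi\in\mathbb C.\tag{S.3}$$
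*Moreover, for every $\eta\in(0,1)$ there is $v\in(0,1/2]$ such that*
$$|1-ve^\xi|^2\le\{1-(1-\eta)v\}\{1+vW(\xi)\}\qquad\text{for all }\xi\in\mathbb C.\tag{S.4}$$

*Proof.* Write $\xi=x+\mathrm iy$. By symmetry we may take $y\ge0$.

Suppose first that $y\le\pi/2$, and put $\lambda=1+2\cos y$. We have
$$\log W\ge2|\xi|-\pi\ge2(y\sin y-x\cos y)-\pi.$$
By convexity of the exponential,
$$
2e^x\cos y+W\ge\lambda\exp\frac{2x\cos y+\log W}\lambda\ge\exp\frac{J(y)-\pi}\lambda,\qquad J(y)=\lambda\log\lambda+2y\sin y .
$$
Now $J(\pi/2)=\pi$ and $J'(y)=2(y\cos y-\sin y\,\log\lambda)$. This derivative is nonpositive on $(0,\pi/2)$, because
$$
\frac y{\sin y}=\int_0^1\frac{2\,ds}{1+2s\cos y+s^2}\le\int_0^1\frac{2\,ds}{1+2s\cos y}=\frac{\log\lambda}{\cos y}.
$$
Hence $J\ge\pi$, which gives (S.3).

Suppose next that $y=\pi/2+s$ with $s>0$. The function $x\mapsto\log(1+2se^x)$ has second derivative at most $1/4$. Therefore
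$$
\log(1+2se^x)\le\log(1+2s)+\frac{2sx}{1+2s}+\frac{x^2}8\le\log(1+2s)+\frac{2s^2}{(1+2s)^2}+\frac{5x^2}8 .
$$
Since $2s-\log(1+2s)\ge2s^2/(1+2s)$ and $5/8<2/\pi$, the right side is at most $2s+2x^2/\pi\le\log W$. As $\cos y\ge-s$, (S.3) follows.

For (S.4), note that outside a compact set we have $W\ge4$ and $2e^x+e^{2x}\le W/4$. There, for every $v\le1/2$,
$$|1-ve^\xi|^2\le1+vW/4\le(1-v)(1+vW).$$
On the compact set, (S.3) bounds the left side of (S.4) by $1+v(W-1)+v^2e^{2x}$. The right side is at least $1+v(W-1)+\eta v-v^2W$. Any sufficiently small $v$ therefore works. $\square$

For a set $S$ of haploids, write $Y(S)=\sum_{k\in S}a_k\in\mathbb R_+^M$. The next lemma bounds a coefficient from below by a value of its generating function, in the spirit of the capacity bounds of Gurvits (2008). Its loss depends on the number of libraries and not on how they overlap.

**Lemma S.3.** *Let $B$ be a set of haploids, $\omega\in(0,1]$, $\ell$ a positive integer and $x\in\mathbb N^M$. Suppose that*
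$$D_B(x)=\sum_{S\subset B}\omega^{|S|}Y(S)^x/x!$$
*is positive. Then there is $\rho\in\mathbb R_+^M$, with $\rho_j>0$ exactly when $x_j>0$, such that*
$$
\rho^{-x}\prod_{k\in B}(1+\omega e^{a_k\cdot\rho})\le(2/\omega)^{\ell M}e^{|x|/\ell}D_B(x)\prod_je\sqrt{1+x_j}.
$$

*Proof.* Libraries with $x_j=0$ play no role, and we set $\rho_j=0$ for them. Every other library has a positive entry in some row of $B$, since $D_B(x)>0$.

Let $h$ be the binary entropy. For $\mu\in[0,1]^B$, put $y_j=\sum_k\mu_ka_{kj}$ and
$$\Phi(\mu)=\sum_{k\in B}\{\mu_k\log\omega+h(\mu_k)\}+\sum_jx_j\log y_j.$$
Take $\mu$ to be a maximizer of $\Phi$. It is interior, because $h$ has infinite slope at 0 and 1. With $\rho_j=x_j/y_j$, stationarity gives $\mu_k/(1-\mu_k)=\omega e^{a_k\cdot\rho}$. Hence
$$\log(1+\omega e^{a_k\cdot\rho})=\mu_k(\log\omega+a_k\cdot\rho)+h(\mu_k).$$
Summing over $k$, we obtain
$$
\rho^{-x}\prod_{k\in B}(1+\omega e^{a_k\cdot\rho})=e^{\Phi(\mu)}\prod_j(e/x_j)^{x_j}.\tag{S.5}
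$$

For each library $j$, select the $\ell$ haploids of $B$ with the largest $a_{kj}$, or all of $B$ if $|B|<\ell$. Let $B_0$ be the union of these selections, so that $|B_0|\le\ell M$. Let $S$ be the random set that contains $B_0$ and contains each other $k\in B$ independently with probability $\mu_k$.

Write $Y_j=Y_j(S)$ and $\bar y_j=EY_j\ge y_j$. We have $Y_j\ge Y_j(B_0)>0$. Every $k\notin B_0$ has $a_{kj}\le Y_j(B_0)/\ell$, so $\mathrm{Var}\,Y_j\le\bar y_jY_j(B_0)/\ell$. It follows that
$$
E\log\frac{Y_j}{\bar y_j}\ge E\Big(1-\frac{\bar y_j}{Y_j}\Big)=-E\frac{(Y_j-\bar y_j)^2}{\bar y_jY_j}\ge-\frac1\ell .
$$
By Jensen's inequality, $\log\{x!D_B(x)\}$ is at least $E\log\{\omega^{|S|}Y(S)^x\}$ plus the entropy of $S$. Thus
$$\log\{x!D_B(x)\}\ge\Phi(\mu)-\ell M\log(2/\omega)-|x|/\ell.$$
Combine this with (S.5) and the bound $n!(e/n)^n\le e\sqrt{1+n}$. $\square$

We now prove the theorem. Since $c<\pi/2$, we can choose $\eta\in(0,1)$ and $\ell$ with
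$$\gamma_1=(1-\eta)e^{-c}-e^{-\pi/2}>0,\qquad(2c/\pi)e^{1/\ell}<1 .$$
Take $v$ from Lemma S.2. Put $\omega=ve^{-\pi/2}$ and $\Lambda=1-(1-\eta)v$.

*Step 1: the alternative reads.* Let
$$E_B(x)=\sum_{S\subset B}(-v)^{|S|}Y(S)^x/x!=[z^x]\prod_{k\in B}(1-ve^{a_k\cdot z}).$$
If $D_B(x)=0$, then $E_B(x)=0$. Otherwise take $\rho$ from Lemma S.3, and consider the torus $|z_j|^2=\pi\rho_j/(2c)$. On it, Cauchy–Schwarz gives
$$|a_k\cdot z|^2\le c\sum_ja_{kj}|z_j|^2=\frac\pi2\,a_k\cdot\rho .$$
Hence $vW(a_k\cdot z)\le\omega e^{a_k\cdot\rho}$. Cauchy's estimate and (S.4) now give
$$E_B(x)^2\le(2c/\pi)^{|x|}\Lambda^{|B|}\rho^{-x}\prod_{k\in B}(1+\omega e^{a_k\cdot\rho}).$$
Apply Lemma S.3 and sum over $x$. The result is
$$
\sum_x\frac{E_B(x)^2}{D_B(x)}\le C_1^M\Lambda^{|B|},\qquad C_1=\Big(\frac2\omega\Big)^\ell\sum_{n\ge0}e\sqrt{1+n}\,\Big(\frac{2ce^{1/\ell}}\pi\Big)^n<\infty.\tag{S.6}
$$

*Step 2: the reference reads.* Let $u=t/T\le\eta_0$, and take $\eta_0\le v$. Then $q=ue^{-c}/v\le e^{-c}$.

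Consider the following experiment. All carriers are flagged, and each noncarrier is flagged independently with probability $q$. We observe the flagged set $B$ and the alternative counts $X$.

The original data can be simulated from $(B,X)$. Give each flagged haploid no reference reads. Give each unflagged haploid $k$ a vector of reference reads with mass function
$$y\mapsto\{e^{-c}a_k^y/y!-qI(y=0)\}/(1-q).$$
This is a probability mass function because $q\le e^{-c}$. Each noncarrier then has independent Poisson$(a_{kj})$ reference reads, as required. It therefore suffices to bound the norm in the new experiment.

Given $S$, the pair $(B,X)$ has mass function
$$I(S\subset B)\,q^{|B|-|S|}(1-q)^{T-|B|}e^{-c|S|}Y(S)^x/x!.$$
Put $u'=ue^{-\pi/2}$. In the new experiment, $Z(-u)$ and $Z(u')$ equal $q^{|B|}(1-q)^{T-|B|}$ times $E_B(x)$ and $D_B(x)$, respectively. By (S.6),
$$
\|Z(-u)\|_{F_{u'}}^2\le(1+u')^TC_1^M(1-q+q\Lambda)^T\le C_1^Me^{-\gamma_1t}.
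$$
If $M\le\gamma\log p$ with $\gamma\le\gamma_1\eta_0/(2\log C_1)$, the right side is at most $e^{-\gamma_1t/2}$. Lemma S.1 applies with $A_0=0$ and $\gamma_0=\gamma_1/4$. Decreasing $\gamma$ if necessary gives the claim. $\square$

### S.4. Proof of Theorem 2.2(a) and (c)

**(c)** Every design can be simulated from barcoding, by sending each read of haploid $k$ to library $j$ with probability $a_{kj}/c$. Under barcoding the norm factorizes over haploids. For $u=t/T\le2e^{-c}-1$,
$$
\|Z(-u)\|_{F_u}^2=\{e^{-c}(1-u)^2+(1-e^{-c})(1+u)^2\}^T\le e^{-(2e^{-c}-1)t}.
$$
Lemma S.1 applies.

**(a)** Choose $c<c_2<c_1<\pi$. The exponential is injective on the disc $|\zeta+c|\le c_1$. Its image $\Omega$ is thus a closed Jordan domain that does not contain 0. By Runge's theorem there is a polynomial $Q$, of degree $d$ say, with $Q(0)=1$ and $|Q|\le1/2$ on $\Omega$.

Let $k=\lfloor t/d\rfloor$ and write $Q(w)^k=\sum_{n\le t}\Delta_nw^n$. Then $\Delta_0=1$, and $\sum|\Delta_n|\le e^{A_0t}$ for a constant $A_0$. Let $\nu$ have density $\sum_n\Delta_nu^{-n}/\binom Tn$ with respect to the uniform law on $|u|=t/T$. Since $\binom Tn(t/T)^n\ge1$ for $n\le t$,
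$$\int d\nu=1,\qquad\|\nu\|_1\le e^{A_0t},\qquad\int Z\,d\nu=\sum_n\Delta_nP_n .$$

Let $x$ and $y$ denote the alternative and reference counts. Extend $P_n$ to complex $s$ by
$$P_s(x,y)=e^{-cT}(cs)^x\{c(T-s)\}^y/(x!\,y!).$$
For integers $0<n<T$, direct summation gives
$$\|P_s\|_{P_n}^2=\exp\Big\{c|s-n|^2\Big(\frac1n+\frac1{T-n}\Big)\Big\}.$$

Let $R=\lceil A_1t\rceil$, where $A_1\ge e^2$ and $c_2A_1\ge A_0+1$. Let $\Psi$ be uniform on $\{n/T:1\le n\le R+1\}$. The law Bin$(T,n/T)$ gives $n$ mass at least $1/(e\sqrt n)$, so the data law of $\Psi$ satisfies $F\ge P_n/\{e(R+1)^{3/2}\}$ for these $n$.

For $|s|\le R$, take $n=\lfloor|s|\rfloor+1$. Then $|s-n|^2/n\le2|s|+1-2\,\mathrm{Re}\,s$. Also $|s-n|^2/(T-n)\le8n(R+1)/T$, and $(R+1)/T$ is as small as we please when $\eta_0$ is small. Hence
$$\|e^{cs}P_s\|_F\le CRe^{c_2|s|},\qquad|s|\le R .$$
Write $e^{cs}P_s=\sum_jG_js^j$. Cauchy's estimate gives $\|G_j\|_F\le CRe^{c_2r}r^{-j}$ for $0<r\le R$.

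We have $\sum_n\Delta_nP_n=\sum_jm_jG_j$, where $m_j=\sum_n\Delta_ne^{-cn}n^j$ is the $j$th derivative of $Q(e^\zeta)^k$ at $\zeta=-c$. Therefore
$$|m_j|\le\min\{2^{-k}j!\,c_1^{-j},\ e^{A_0t}t^j\}.$$
For $j\le c_2R$, use the first bound and $r=j/c_2$ (with $r\downarrow0$ when $j=0$). For $j>c_2R$, use the second bound and $r=R$. This gives
$$
\Big\|\sum_n\Delta_nP_n\Big\|_F\le CR\Big\{2^{-k}\sum_{j\ge0}e\sqrt{1+j}\,(c_2/c_1)^j+e^{A_0t}\sum_{j>c_2R}e^{-j}\Big\}\le e^{-\gamma_0t}
$$
for some $\gamma_0>0$ and all large $p$. Lemma S.1 applies. $\square$

### S.5. Proof of Theorem 2.3

The negative statements follow from Theorem 2.2. For the positive ones, note that $\tilde c=c-4b/T\to c$.

Parts (i) and (ii) follow from Theorem 2.1(a) and (b), since the bias is at most $p^{-1/2}$ when $C$ is large. For (iii), let $M_1$ be a sufficiently large multiple of $\log p$, rounded up, and let $N=\lfloor T/M_1\rfloor$. Fewer than $M_1$ haploids remain to be barcoded. Theorem 2.1(c) applies, with fewer than $2M_1$ libraries.

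For (iv), let $\mathcal D$ be a closed disc inside $\mathcal D_c=\{|w-e^{-c}|<1-e^{-c}\}$. Note that $0\notin\mathcal D_c$. Let $\omega$ be the probability that planar Brownian motion from 0 hits $\mathcal D$ before the unit circle. Let $\mu$ be the conditional law of the hitting point.

The map $w\mapsto(1+w)/(1-w)$ sends the unit disc to the right half-plane, $0$ to $1$, and $\mathcal D_c$ to $\{\mathrm{Re}\,z>1/(e^c-1)\}$. Hence $\omega\uparrow e^c-1$ as $\mathcal D\uparrow\mathcal D_c$. Fix $\mathcal D$ with $\omega>e^c-1-\eta$.

For large $p$, every $w\in\mathcal D$ has the form in (S.2) with $|s|\le\sigma$, for a fixed $\sigma<1$. Use the design of part (iii) for this $\sigma$. Then (2.1) and (2.4) give an estimator $\hat G(w)$ of $G(w)=\sum_n\phi_nw^n$ with root mean squared error at most $2e^{2b}p^{-1/2}$ on $\mathcal D$.

Let $\check G$ be the generating function of a spectrum that is closest to $\hat G$ in $L^2(\mu)$. The function $\log|\check G-G|$ is subharmonic and at most $\log2$ in the unit disc. So
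$$|\check G(0)-\pi_0|\le2\|\check G-G\|_{L^2(\mu)}^\omega\le2\big(2\|\hat G-G\|_{L^2(\mu)}\big)^\omega .$$
Jensen's inequality gives $\mathcal R(a)\le2(4e^{2b}p^{-1/2})^\omega$, which proves (iv). $\square$

### S.6. Proof of Theorem 2.4

**(a)** Let $V(A)$ be the number of null sites in $A$. The class $\mathcal C$ has VC dimension $O(T)$. For a class of dimension $d$, the expected uniform deviation of empirical frequencies is $O(\sqrt{d/p})$ [van der Vaart and Wellner (1996), Chapter 2]. By Markov's inequality, we can choose $C_\beta$ so that, with probability at least $1-\beta$, for all $A\in\mathcal C$,
$$|\hat\pi_0-\pi_0|\le r,\qquad|R(A)/p-f(A)|\le r,\qquad|V(A)/p-\pi_0P_0(A)|\le r.$$
On this event $V\le\bar V$, which proves validity.

Put $\vartheta=4r/\kappa$ and $w=4\vartheta/(\alpha\kappa)$. The bound on true discoveries is trivial if $w>1$. So assume $w\le1$, which implies $\vartheta\le\alpha/4$.

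Let $A^*$ be the oracle region at level $\alpha-\vartheta$. It has $f(A^*)\ge\kappa$. On the event above,
$$\bar V(A^*)/p\le(\alpha-\vartheta)f(A^*)+3r\le\alpha R(A^*)/p.$$
Thus $A^*$ is eligible in step 3, and the procedure makes at least $p\{\Pi(\alpha-\vartheta)-5r\}$ true discoveries.

Mix the oracle rules at levels $\alpha$ and $\alpha/2$ with weights $1-w$ and $w$. The mixture is feasible at level $\alpha-\vartheta$, because its constraint value is at most $\vartheta-w\alpha\kappa/4=0$. Hence $\Pi(\alpha-\vartheta)\ge\Pi(\alpha)-w$. Since $w+5r\le21r/(\alpha\kappa^2)$, the claim follows.

**(b)** Take $\Psi_\pm$ and $\delta$ from Lemma S.1. Adding errors preserves the Hellinger bound, so $\|f_+-f_-\|_1=o(p^{-1/2})$. Below, $\Pi$, $\pi_0$, $\pi_1$ and $\phi$ refer to $\Psi_-$.

We first check two properties of this prior. Consider the rule that rejects when there are more than $cT/3$ alternative reads in total. Its rejection probability tends to 0 at $\theta=0$ and to 1 at $\theta=1$. Hence $\Pi(\alpha/2)\ge1/20$ for large $p$.

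Next, the oracle at level $\alpha\le1/2$ rejects a null site with probability at most $\pi_1/\pi_0\le1/2$. Making a haploid with no reads into a carrier does not change the data. The fraction of such haploids has mean $e^{-c}$ and standard deviation at most $T^{-1/2}$. So $P_1(A)\ge e^{-c}P_0(A)-T^{-1/2}$ for every region $A$. Since $\phi_1\ge0.1/e-o(1)$, we get
$$\pi_1-\Pi(\alpha)\ge\phi_1(e^{-c}/2-T^{-1/2})\ge\kappa_1\tag{S.7}$$
for a constant $\kappa_1>0$.

Now take any valid procedure, with rejection set $\mathcal I$. Given the data, the null indicators are independent. So under either prior, the number of false discoveries is $\sum_{i\in\mathcal I}\mathrm{fdr}^\pm(D_i)+O_P(\sqrt p)$. Moreover,
$$
E_+\Big|\mathrm{fdr}^+-\frac{\pi_0^+}{\pi_0^-}\mathrm{fdr}^-\Big|\le\frac{\pi_0^+}{\pi_0^-}\|f_+-f_-\|_1=o(p^{-1/2}).
$$
Validity under $\Psi_+$ therefore implies that the event
$$(1+\delta/2)\sum_{i\in\mathcal I}\mathrm{fdr}^-(D_i)\le\alpha|\mathcal I|+\sqrt p\,\log p\tag{S.8}$$
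has probability at least $1-\beta-o(1)$. This event depends only on the data and the randomization of the procedure. It thus has probability at least $1-\beta-o(1)$ under $\Psi_-$ as well. From now on we work under $\Psi_-$.

Let $\Gamma(y)$ be the integral over $[0,y]$ of the quantile function of $\mathrm{fdr}^-(D)$. Then $\Gamma$ is convex, $\Gamma(1)=\pi_0$, and
$$\Pi(\alpha)=\max\{y-\Gamma(y):\Gamma(y)\le\alpha y\}.$$
Put $y=|\mathcal I|/p$. The $L^1$ distance between the empirical and true quantile functions is $O_P(p^{-1/2})$, so
$$\sum_{i\in\mathcal I}\mathrm{fdr}^-(D_i)\ge p\Gamma(y)-O_P(\sqrt p).$$
The number of true discoveries is therefore at most $p\{y-\Gamma(y)\}+O_P(\sqrt p)$.

If $y<1/40$, the shortfall is at least $p/40$. Otherwise, outside an event of probability $o(1)$, (S.8) gives $\Gamma(y)\le\alpha y-s$ with $s=\alpha\delta/200$. Put $y'=(y+s)/(1+s)$. By convexity,
$$\Gamma(y')\le\frac{\Gamma(y)+s\pi_0}{1+s}\le\alpha y'.$$
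Hence $\Pi(\alpha)\ge\{y-\Gamma(y)+s\pi_1\}/(1+s)$. Together with (S.7), this gives
$$y-\Gamma(y)\le\Pi(\alpha)-s\kappa_1 .$$
Since $\delta=p^{-1/2+\gamma_0\eta_0/2}$, the claim holds for any positive $\gamma'<\gamma_0\eta_0/2$. $\square$
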